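\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sT}{\mathsf T}
\newcommand{\err}{\mathsf e}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\allowdisplaybreaks[1]

\title[Logarithmic rates for the jump-modified flow]{Sharp Logarithmic Rates for the Jump-Modified Energy-Distance Flow with Gaussian Proposals in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

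\begin{document}
\begin{abstract}
Desai, Liu, Roplekar, and Rosenzweig proved that adding downhill jumps to the Wasserstein gradient flow of the energy distance forces convergence to the target, for subcritical densities with finite second moments. They asked for a rate, and for a \L ojasiewicz inequality along the flow. For Gaussian proposals and spatial rates bounded below, we prove that the squared discrepancy is $o((\log t)^{-3/2})$ in every dimension. In every dimension $d\ge15$, we construct smooth bounded data showing that this rate cannot be improved. In particular, there is a trajectory along which no \L ojasiewicz inequality holds, whatever the exponent and the waiting time. In the same dimensions, for each $r>2$ we construct a target with tail probabilities $O(|x|^{-r})$ for which the worst squared discrepancy over all sources bounded by twice the target has exact order $(\log t)^{1/2-r}$. The lower bounds come from stable traps placed at infinitely many scales. By contrast, proposals with a polynomial lower bound and a finite fourth moment give an algebraic rate for all of these data.
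\end{abstract}
\maketitle

\section{Introduction}
The energy distance is the maximum mean discrepancy (MMD) generated by the kernel
\[
 K(z)=-|z|,\qquad z\in\R^d.
\]
Its Wasserstein gradient flow is used to move a source distribution toward a target $\mu$, but the energy has singular critical points other than $\mu$ \cite{RSW}. Desai, Liu, Roplekar, and Rosenzweig \cite{DLRR} removed this obstruction by letting mass jump to places where the first variation is smaller. They proved convergence to the target from data with finite second moments. Their proof uses compactness and gives no rate. In \cite[Section~5]{DLRR} they ask for one, and propose to look for an inequality
\begin{equation}\label{eq:loj}
 \cD\ge c\,\cE^{1+\alpha},\qquad c>0,\quad\alpha\ge0,
\end{equation}
between the dissipation and the energy, valid on a class that contains the trajectory after some waiting time. This would give algebraic or exponential decay.

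We determine how far their convergence theorem can be quantified for the energy distance and their model proposal, the Gaussian. In dimensions $d\ge15$ the best possible rate is logarithmic, and \eqref{eq:loj} fails.

\subsection{The jump-modified flow}
Write $\cM_j(\nu)=\int|x|^j\,d\nu$, and let $|\nu|$ be the mass of a positive measure $\nu$. For finite signed measures with zero mass and finite first moment, set
\[
 \langle\sigma,\tau\rangle=\iint K(x-y)\,d\sigma(x)\,d\tau(y),\qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle .
\]
This is an inner product, and $\operatorname{MMD}(\rho,\mu)^2=\frac12\|\rho-\mu\|^2$. Along a curve of probability densities $\rho_t$, put
\[
 \sigma_t=\rho_t-\mu,\qquad f_t=K*\sigma_t,\qquad \zeta_t(x,y)=[f_t(x)-f_t(y)]_+ .
\]
Given a proposal density $\kappa$ and a spatial rate $\lambda$, the equation of \cite{DLRR} is $\partial_t\rho_t=\cL_t^*\rho_t$, where
\begin{equation}\label{eq:gen}
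 \cL_t\varphi(x)=-\nabla f_t(x)\cdot\nabla\varphi(x)
 +\lambda(x)\int\bigl(\varphi(x+z)-\varphi(x)\bigr)\zeta_t(x,x+z)\kappa(z)\,dz .
\end{equation}
Its energy and dissipation are
\[
 \cE(t)=\tfrac12\|\sigma_t\|^2,\qquad
 \cD(t)=\int|\nabla f_t|^2\,d\rho_t+\iint\lambda(x)\zeta_t(x,x+z)^2\kappa(z)\,dz\,d\rho_t(x).
\]
The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
The probability densities $\rho_0,\mu$ have finite second moments and belong to $L^p$ for some $p>d/(d-1)$, with $p=\infty$ if $d=1$. The probability density $\kappa$ has full support and a finite fourth moment. The rate $\lambda$ is bounded and Lipschitz, and $\inf\lambda>0$.
\end{assumption}

They imply the hypotheses of the convergence theorem \cite[Theorem~1.4]{DLRR}. They also cover the concrete choices made there, namely the Gaussian proposal and, for $\rho_0\ne\mu$, the capped rate:
\begin{equation}\label{eq:model}
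 \kappa_\beta(z)=(2\pi\beta^2)^{-d/2}e^{-|z|^2/(2\beta^2)},\qquad
 \lambda(x)=\min\{W_1(\delta_x,\mu)^2,W_1(\rho_0,\mu)^2\}.
\end{equation}

\subsection{The trapping mechanism}
Suppose that a mass $m$ is held in local wells of $f_t$ whose width is of order $R$. This costs energy of order $m^2R$. Neither transport nor short jumps can move the mass uphill, and a Gaussian jump across a barrier takes a time $e^{cR^2}$ to occur. A finite second moment leaves room for such traps at infinitely many scales, with $m$ slightly smaller than $R^{-2}$. One then expects energy close to $R^{-3}$ at time $e^{cR^2}$, which is the rate $(\log t)^{-3/2}$.

There are three difficulties in proving this. First, a stable trap has to exist, although the energy is strictly convex along linear interpolations. Second, the walls of the trap are generated by the solution and move with it. Third, the bulk of the source is far heavier than the trapped mass, so it might destroy the trap while relaxing.

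\subsection{Main results}
The upper bound is expressed through the tail functional
\[
 \sT(L)=L^{-1/2}\int_{|y|>L}|y|\,d\mu(y).
\]
It says that, by time $t$, the flow has matched the target out to the distance that a single proposal can reach.

\begin{theorem}[Quantitative convergence]\label{thm:upper}
Let $d\ge1$ and let Assumption~\ref{ass} hold. There are $A_0,a,C>0$ such that
\[
 \cE(t)\le C\bigl(\sT(L)^2+t^{-a}\bigr)
 \qquad\text{whenever $t,L\ge1$ and $\kappa\ge t^{-1/4}$ a.e.\ on $B_{A_0L}$.}
\]
Here $A_0$ depends only on $d$, and $a$ only on $d,\kappa,\lambda$. The constant $C$ depends in addition on $\mu$ and on an upper bound for $\cM_2(\rho_0)$.
\end{theorem}

A finite second moment gives $\sT(L)=o(L^{-3/2})$. Taking $L=c\sqrt{\log t}$ or $L=ct^{1/(4n)}$ yields the next statement.

\begin{corollary}[Gaussian and heavy-tailed proposals]\label{cor:upper}
Let $d\ge1$ and let Assumption~\ref{ass} hold. If $\kappa=\kappa_\beta$, then $\cE(t)=o((\log t)^{-3/2})$. If $\kappa(z)\ge c(1+|z|)^{-n}$ for some $c,n>0$, then $\cE(t)=O(t^{-a'})$ for some $a'>0$.
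\end{corollary}

Our principal result is that the Gaussian rate is optimal, even for an individual trajectory.

\begin{theorem}[Optimality of the logarithmic rate]\label{thm:single}
Let $d\ge15$ and $\kappa=\kappa_\beta$, with any $\beta>0$. Let $\lambda$ be either a fixed rate as in Assumption~\ref{ass} or the capped rate in \eqref{eq:model}. For every positive function $\epsilon(t)\to0$, there are smooth bounded probability densities $\rho_0,\mu$ with finite second moments, and times $t_k\to\infty$, such that
\[
 \cE(t_k)\ge\epsilon(t_k)(\log t_k)^{-3/2}.
\]
In particular, there is a solution for which \eqref{eq:loj} does not hold a.e.\ on $[T_0,\infty)$ for any $c>0$, $\alpha\ge0$, and $T_0\ge0$.
\end{theorem}

Higher moments and a warm start do not produce a uniform algebraic rate. For a bounded target $\mu$, let $\overline\cE_\mu(t)$ be the supremum of $\cE(t)$ over all probability densities $\rho_0\le2\mu$.

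\begin{theorem}[Sharp rates from warm starts]\label{thm:warm}
Let $d\ge15$ and $\kappa=\kappa_\beta$, and fix $\lambda$ as in Assumption~\ref{ass}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $r>2$, there is a smooth bounded target with $\mu(|x|>u)=O(u^{-r})$ such that, for all large $t$,
\[
 c(\log t)^{1/2-r}\le\overline\cE_\mu(t)\le C(\log t)^{1/2-r}.
\]
\item There is a smooth bounded target with a finite exponential moment such that, for all large $t$,
\[
 e^{-C\sqrt{\log t}}\le\overline\cE_\mu(t)\le e^{-c\sqrt{\log t}}.
\]
\end{enumerate}
In each case, an upper bound of the stated form holds for every bounded target with the stated tails.
\end{theorem}

\subsection{Prior and related work}
The closest work is \cite{DLRR}, which treats all kernels $-|z|^q$ with $0<q<2$ and $d+q\ge2$. We use its solution theory and its probabilistic representation. Its quantitative decay estimate, \cite[Proposition~1.8]{DLRR}, applies on a bounded time interval during which source and target are far apart. Our upper bound develops two of its ideas, the pairing of the first variation with $\rho-\mu$ and the second-moment identity. We localize them to complementary regions and join them at a scale chosen by a Hardy-type inequality.

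For pure transport, Rosenzweig, Slep\v cev, and Wang \cite{RSW} exclude global Polyak--\L ojasiewicz inequalities and decay moduli that are uniform over all sources. Their dynamical examples translate the source to infinity. They do not restrict the asymptotic rate of a given solution, and they do not involve jumps. Algebraic rates are known on compact spaces: see Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF} for local results on the torus, and Lin and Rigollet \cite{LR} for global results with a uniform target.

Boufad\`ene and Vialard \cite{BV} show that the Coulomb discrepancy has no spurious local minima in the $W_2$ geometry. The notion relevant to short jumps is instead local minimality for $W_\infty$. It was studied for interaction energies in \cite{BCLR}, and it can be non-unique despite linear convexity \cite[Remark~3.5]{CS}. Spurious $W_\infty$-local minimizers of the sliced-Wasserstein loss appear in \cite{SW}. Our trap uses two classical tools. One is the polynomial behavior of a smooth kernel on a small cluster of points, known as the flat limit \cite{DF}. The other is the duality between moment cones and nonnegative polynomials \cite{KS}.

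Exponential supermartingales are a standard tool for exit problems \cite{FW}; see \cite{MKGL} for metastability in relative-entropy samplers, where the wells are prescribed by the target. The comparison of proposal and target tails in Theorem~\ref{thm:upper} has an analogue for Metropolis--Hastings chains \cite{MT}.

\subsection{Organization of the paper}
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:trap} constructs the trap. Section~\ref{sec:meta} shows that a dilated trap persists for an exponentially long time and deduces Theorem~\ref{thm:warm}. Section~\ref{sec:single} controls the relaxation of the bulk and proves Theorem~\ref{thm:single}. Section~\ref{sec:conc} lists remaining questions. Appendix~\ref{app} contains kernel estimates and a continuity statement.

\section{Quantitative convergence}\label{sec:upper}

\subsection{Preliminaries}
We use the following facts from \cite{DLRR}. There is a unique global solution. It is continuous in $W_1$, and $\cM_2(\rho_t)$ and $\|\rho_t\|_{L^p}$ are locally bounded in time. The field $\nabla f_t$ is jointly continuous, and Lipschitz in space locally uniformly in time \cite[Theorem~1.2]{DLRR}. By \cite[Proposition~3.2, Lemma~3.3, and the proof of Proposition~3.10]{DLRR}, the energy and second moment are locally absolutely continuous, and
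\begin{equation}\label{eq:facts}
 \cE'=-\cD,\qquad
 \|f_t-f_s\|_\infty\le W_1(\rho_t,\rho_s)\le C\int_s^t\sqrt{\cD},\qquad
 \frac d{dt}\cM_2(\rho_t)=\int\cL_t|x|^2\,d\rho_t ,
\end{equation}
with $C=1+(\|\lambda\|_\infty\cM_2(\kappa))^{1/2}$. Finally, $\rho_t$ is the law of $Y_t$, where $Y$ is the Markov process with generator \eqref{eq:gen} and initial law $\rho_0$ \cite[Lemma~4.6]{DLRR}. Since $|\nabla f_t|\le2$, this process moves at speed at most $2$ between jumps. Its jumps are selected from a Poisson process of intensity $2\|\lambda\|_\infty|z|\kappa(z)\,dz\,dt$.

The next estimates are proved in Appendix~\ref{app}. Their constants depend only on $d$.

\begin{lemma}\label{lem:kernel}
Let $\sigma=\nu-\nu'$, where $\nu,\nu'$ are finite positive measures with equal masses and finite first moments.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|K*\sigma(x)-K*\sigma(y)|\le\sqrt{2|x-y|}\,\|\sigma\|$. Also, $\|\sigma\|\le\int\sqrt{2|x-y|}\,d\Pi$ for every coupling $\Pi$ of $\nu$ and $\nu'$.
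\item If $\varphi$ is smooth, is supported in a ball of radius $4\ell$, and satisfies $|D^j\varphi|\le\ell^{-j}$ for $0\le j\le d$, then $|\int\varphi\,d\sigma|\le C\ell^{-1/2}\|\sigma\|$.
\item $|\nabla K*\sigma(x)|\le C\ell^{-1/2}\|\sigma\|+2\nu'(B_\ell(x))$ for all $x$ and all $\ell>0$.
\item If $\nu'$ is supported in $\overline B_L$, then $\int_{2L}^\infty\nu(|x|>u)^2\,du\le C\|\sigma\|^2$. Moreover, for $\ell\ge4L$ and $j\in\{1,2\}$,
\[
 \nu(|x|>\ell)\le C\ell^{-1/2}\|\sigma\|,\qquad
 \int_{4L<|x|\le\ell}|x|^j\,d\nu\le C\ell^{j-1/2}\|\sigma\| .
\]
\item If $\nu'$ is supported in $\overline B_\ell$, $|x|\ge2\ell$, and $B\supset B_{2\ell}$ is a Borel set, then
\[
 |x|\,\Bigl|\int_B\bigl(\nabla K(x-y)-\nabla K(x)\bigr)\,d\sigma(y)\Bigr|
 \le C\ell^{1/2}\|\sigma\|+2\int_{B\cap\{|y|>\ell\}}|y|\,d\nu .
\]
\end{enumerate}
\end{lemma}

\subsection{A localized dissipation inequality}
We control the discrepancy by jumps inside a ball and by transport outside it. The perturbation $g$ below will represent either the tail of the target or the field of a distant trap.

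\begin{lemma}\label{lem:static}
There are $A\ge16$ and $C$, depending only on $d$, with the following property. Let $\nu\ge0$ be an integrable density with finite first moment, and let $\bar\mu$ be a probability density supported in $\overline B_L$. Put $\sigma=\nu-|\nu|\bar\mu$ and $f=K*\sigma+g$, where $g$ is $C^1$ and Lipschitz. Suppose that $|\int g\,d\tau|\le N\|\tau\|$ for all zero-mass $\tau$ supported in $\overline B_{AL}$. Then $\|\sigma\|^2\le CX$, where
\[
 X=\int|x||\nabla f|\,d\nu+\int_{|x|\le AL}\int[f(x)-f(y)]_+\,d\bar\mu(y)\,d\nu(x)
 +\int_{|x|>4L}|x||\nabla g|\,d\nu+N^2 .
\]
\end{lemma}
\begin{proof}
By the first estimate in Lemma~\ref{lem:kernel}(iv), some $\ell\in[4L,AL/2]$ satisfies
\[
 \ell^{1/2}\nu(|x|>\ell)\le\eta\|\sigma\|,\qquad \eta=C(\log(A/8))^{-1/2}.
\]
We may assume $\eta\le1$. Let $\nu_o$ be the restriction of $\nu$ to $\{|x|>2\ell\}$, and set $\tau_0=\nu_o-|\nu_o|\delta_0$. Symmetrization gives
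\[
 \|\tau_0\|^2=2|\nu_o|\cM_1(\nu_o)-\iint|x-y|\,d\nu_o\,d\nu_o=2\int x\cdot\nabla K*\tau_0\,d\nu_o .
\]
The measure $\sigma-\tau_0=\sigma|_{\overline B_{2\ell}}+|\nu_o|\delta_0$ has zero mass. Lemma~\ref{lem:kernel}(v) with $B=\overline B_{2\ell}$ therefore bounds $|x||\nabla K*(\sigma-\tau_0)(x)|$ by $C\ell^{1/2}\|\sigma\|$ for $|x|>2\ell$. Hence
\[
 \|\tau_0\|^2\le2\int|x||\nabla f-\nabla g|\,d\nu_o+C\ell^{1/2}|\nu_o|\,\|\sigma\|\le2X+C\eta\|\sigma\|^2 .
\]
Set $\tau_1=\nu_o-|\nu_o|\bar\mu$. Then $\|\tau_1-\tau_0\|\le\sqrt{2L}\,|\nu_o|\le\eta\|\sigma\|$. For large $A$ we obtain $\|\tau_1\|\le\sqrt{2X}+\frac12\|\sigma\|$.

Now $\sigma-\tau_1=(\nu-\nu_o)-|\nu-\nu_o|\bar\mu$ is supported in $\overline B_{AL}$, and its pairing with $f$ is at most the second term of $X$. Thus
\[
 \|\sigma\|^2=\langle\sigma,\tau_1\rangle+\int(f-g)\,d(\sigma-\tau_1)
 \le\|\sigma\|\|\tau_1\|+X+\sqrt X\,(\|\sigma\|+\|\tau_1\|).
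\]
Insert the bound on $\|\tau_1\|$ and apply Young's inequality.
\end{proof}

\subsection{Integration in time}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $T,L\ge1$ with $\kappa\ge T^{-1/4}$ on $B_{(A+1)L}$. Since $\kappa$ has mass one, $L^d\le CT^{1/4}$. If $\mu(|x|>L)>1/2$, then $\sT(L)\ge1/2$ and the claim follows from $\cE(T)\le\cE(0)\le C$. Otherwise, let $\bar\mu$ be the normalized restriction of $\mu$ to $B_L$. For $t\le T$, apply Lemma~\ref{lem:static} with $\nu=\rho_t$ and $g=K*(\bar\mu-\mu)$, so that $f=f_t$.

Since $\bar\mu-\mu=\mu(|x|>L)\bar\mu-\mu|_{\{|x|>L\}}$, we may take $N=\|\bar\mu-\mu\|\le2\sT(L)$. The elementary inequality
\begin{equation}\label{eq:unit}
 |\nabla K(x-y)-\nabla K(x)|\le2|y|/|x|
\end{equation}
gives $|x||\nabla g(x)|\le4L^{1/2}\sT(L)$. By Lemma~\ref{lem:kernel}(iv), the third term of $X$ is at most $C_d\sT(L)\|\rho_t-\bar\mu\|$. For the second term, use $\bar\mu\le2\mu\in L^{(d+1)/d}$ and $\zeta_t(x,y)\le2|x-y|$. For $|x|\le AL$, these give
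\[
 \int\zeta_t(x,y)\,d\bar\mu(y)\le C\Bigl(\int_{B_L}\zeta_t(x,y)^{d+1}dy\Bigr)^{\frac1{d+1}}
 \le C\Bigl(T^{1/2}\int\zeta_t(x,x+z)^2\kappa(z)\,dz\Bigr)^{\frac1{d+1}} .
\]
For the first term, \eqref{eq:facts}, Cauchy--Schwarz, and $\cM_4(\kappa)<\infty$ give
\[
 \sqrt{1+\cM_2(\rho_t)}\le\Lambda(t):=\sqrt{1+\cM_2(\rho_0)}+C_1\int_0^t\sqrt\cD ,
\]
where $C_1$ depends only on $\kappa,\lambda$. Using Jensen's and Young's inequalities, we arrive at
\begin{equation}\label{eq:weakloj}
 \cE(t)\le C_d\Lambda(t)\sqrt{\cD(t)}+C\bigl(T^{1/2}\cD(t)\bigr)^{\frac1{d+1}}+C_d\sT(L)^2,\qquad t\le T .
\end{equation}

Suppose that $E:=\cE(T)>3C_d\sT(L)^2$. At every $t\le T$, one of the first two terms in \eqref{eq:weakloj} is at least $\cE(t)/3$. That is,
\begin{equation}\label{eq:alt}
 \cE(t)\le3C_d\Lambda(t)\sqrt{\cD(t)}\qquad\text{or}\qquad \cD(t)\ge D_1:=cE^{d+1}T^{-1/2}.
\end{equation}
In either case $\Lambda'\le-C_2\Lambda\cE'/\cE+C_1D_1^{-1/2}\cD$, with $C_2=3C_dC_1$. Integration gives
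\[
 \Lambda(T)\le(\cE(0)/E)^{C_2}\bigl(\Lambda(0)+C_1D_1^{-1/2}\cE(0)\bigr)\le CE^{-C_2-(d+1)/2}T^{1/4}.
\]
Returning to \eqref{eq:alt}, we find $\cD\ge cE^nT^{-1/2}$ on $[0,T]$, where $n=2C_2+d+3$. Since $\int_0^T\cD\le\cE(0)$, it follows that $E\le CT^{-1/(2n)}$.
\end{proof}

\section{Construction of a stable trap}\label{sec:trap}
From now on, $d\ge15$. The trap consists of finitely many spheres, each lying at the bottom of a well of the potential. An additional conical well at the origin will hold the bulk of the source.

\begin{proposition}[A stable trap]\label{prop:trap}
There are $b\in(0,1)$ and measures $\rho_*,\mu_*$ with $|\rho_*|=1$, $|\mu_*|=1-b$, and $\rho_*\le2\mu_*$. Both are finite positive combinations of uniform measures on $(d-7)$-dimensional spheres in $\{1/2<|x|<3/2\}$. With
\[
 \sigma_*=\rho_*-\mu_*-b\delta_0,\qquad f_*=K*\sigma_* ,
\]
they have the following properties.
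\begin{enumerate}[label=\textup{(\roman*)}]
\item The spheres $S_1,\dots,S_n$ carrying $\rho_*$ are disjoint. Each $S_i$ has a neighborhood in which $f_*$ attains its minimum exactly on $S_i$ and has no other critical point.
\item $|\nabla K*(\rho_*-\mu_*)(0)|<b/4$.
\end{enumerate}
\end{proposition}

We will make $f_*$ resemble a quartic polynomial in the directions normal to a sphere. The following property of that polynomial allows us to do so with source mass placed only at its local minima.

\begin{lemma}\label{lem:poly}
There are a quartic polynomial $P$ on $\R^7$, with $P(0)=0$, and a finite set $Z$ of nondegenerate local minima of $P$, such that no nonzero nonnegative polynomial of degree at most four vanishes on $Z$.
\end{lemma}
\begin{proof}
Identify $\R^7$ with $\{\xi\in\R^8:\sum\xi_i=0\}$. Write $p_j=\sum\xi_i^j$ and set $P=p_4-2p_2$. Let $Z$ be the union of the orbits of
\[
 u=(1,1,1,1,-1,-1,-1,-1),\qquad v=19^{-1/2}(5,5,5,-3,-3,-3,-3,-3)
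\]
under coordinate permutations and $\xi\mapsto-\xi$. At both points, $\xi_i^3-\xi_i$ is independent of $i$ and $12\xi_i^2-4>0$. They are therefore nondegenerate local minima.

Suppose that $g\ge0$ is nonzero, has degree at most four, and vanishes on $Z$. Averaging over the group preserves these properties, so we may assume
\[
 g=a_0+a_1p_2+a_2p_2^2+a_3p_4 .
\]
The even polynomials $t\mapsto g(tu)$ and $t\mapsto g(tv)$ have double zeros at $\pm1$, so both equal $a_0(1-t^2)^2$. Thus $a_1p_2(u)=-2a_0=a_1p_2(v)$. As $p_2(u)=8$ and $p_2(v)=120/19$, we get $a_0=a_1=0$. The ratio $p_4/p_2^2$ equals $1/8$ at $u$ and $19/120$ at $v$. Hence $a_2=a_3=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
The proof has four steps.

\emph{Step 1: The reduced kernel.}
For $z=(z',z_7)\in\R^6\times\R$ with $|z|\le1/4$, let $\omega_z$ be the uniform probability measure on
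\[
 \{z'\}\times(1+z_7)\mathbb S^{d-7}\subset\R^6\times\R^{d-6}.
\]
The points of this sphere have norm $\mathsf r(z)=(|z'|^2+(1+z_7)^2)^{1/2}$. The potential $K*\omega_w$ is constant on the sphere, with value
\[
 k(z,w)=-\iint\bigl|\bigl(z'-w',(1+z_7)u-(1+w_7)v\bigr)\bigr|\,du\,dv ,
\]
where $u,v$ are uniform on $\mathbb S^{d-7}$. The vector in the integrand is affine in $(z,w)$ and has length at least $|u-v|/2$. Derivatives of the integrand of order at most eight are therefore bounded by $C|u-v|^{-7}$. This is integrable because $d-7\ge8$. Hence $k\in C^8$.

The matrix $G=(\partial_z^\alpha\partial_w^{\tilde\alpha}k(0,0))_{1\le|\alpha|,|\tilde\alpha|\le4}$ is positive definite. To see this, approximate $\sum a_\alpha\partial_z^\alpha\omega_z|_{z=0}$ by finite differences $\tau_j$. These measures have zero mass, and $\|\tau_j\|^2\to a\cdot Ga$. If $\varphi\in C_c^\infty(\R^d)$ equals $z^\alpha$ on the support of $\omega_z$ for all small $z$, then $\int\varphi\,d\tau_j\to\alpha!\,a_\alpha$. Lemma~\ref{lem:kernel}(ii) now gives $a_\alpha^2\le C\,a\cdot Ga$.

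\emph{Step 2: Prescribing moments.}
Let $\mathcal Q$ be the space of polynomials of degree at most four on $\R^7$, and let $\mathcal C\subset\mathcal Q^*$ be the convex cone generated by point evaluations. The functional $\sum_{\xi\in Z}\delta_\xi$ is interior to $\mathcal C$, since a separating hyperplane would contradict Lemma~\ref{lem:poly}. Fix a finite set $Y_0$ whose evaluations form a basis of $\mathcal Q^*$. After subtracting a small multiple of $\sum_{y\in Y_0}\delta_y$, the functional still lies in $\mathcal C$. It therefore agrees on $\mathcal Q$ with a finitely supported positive measure that charges every point of $Y_0$.

We now adjust the weights on $Y_0$. Let $\mathcal Z$ be a product of small disjoint closed balls centered at the points of $Z$. There is $a_*>0$ such that, for $Z'=(\xi_i')\in\mathcal Z$, $0<\varepsilon\le1$, $0<b\le a_*$, and $a=(a_\alpha)_{1\le|\alpha|\le4}$ with $|a|\le a_*$, we obtain a measure
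\begin{equation}\label{eq:mom}
 s=\sum_i\delta_{\xi_i'}-\nu,\qquad\nu\ge0,\qquad
 \int\xi^\alpha\,ds=\alpha!\,\varepsilon^{4-|\alpha|}a_\alpha\quad(|\alpha|\le4),\qquad a_0:=b .
\end{equation}
The measure $\nu$ is carried by a fixed finite set. Its weights are bounded, affine in $a$, and continuous in $Z'$. For small $\varepsilon$, define
\[
 \rho_*=\varepsilon^{-4}\sum_i\omega_{\varepsilon\xi_i'},\qquad
 \mu_*=\varepsilon^{-4}\int\omega_{\varepsilon\xi}\,d\nu(\xi).
\]
Then $|\rho_*|-|\mu_*|=b$. On the support of $\omega_z$, the potential $f_*$ equals
\[
 \phi(z)=b\,\mathsf r(z)+\varepsilon^{-4}\int k(z,\varepsilon\xi)\,ds(\xi).
\]
By Taylor's formula in $w$ and $k\in C^8$,
\begin{equation}\label{eq:flat}
 \phi\longrightarrow b\,\mathsf r+\sum_{|\alpha|\le4}a_\alpha\partial_w^\alpha k(\cdot,0)
 \quad\text{in $C^4(\overline B_{1/4})$ as $\varepsilon\to0$, uniformly in $(Z',a)$.}
\end{equation}

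\emph{Step 3: Matching the polynomial.}
Write $j(\phi)=(\partial^\alpha\phi(0))_{1\le|\alpha|\le4}$. By \eqref{eq:flat}, the affine map $a\mapsto j(\phi)$ converges to $a\mapsto Ga+bj_0$, where $j_0=j(\mathsf r+k(\cdot,0))$. Fix $b,\theta>0$ so small that
\[
 a^0=G^{-1}\bigl(\theta j(p_4)-bj_0\bigr)
\]
satisfies $|a^0|<a_*$. For small $\varepsilon$, there is then a unique $a$ with $j(\phi)=j(\theta\varepsilon^4P(\cdot/\varepsilon))$. It depends continuously on $Z'$ and tends to $a^0$ uniformly.

With this choice, $\psi(\xi)=\varepsilon^{-4}(\phi(\varepsilon\xi)-\phi(0))$ has Taylor polynomial $\theta P$ at the origin. By \eqref{eq:flat}, $D^4\psi(\xi)-D^4\psi(0)\to0$ locally uniformly. Thus $\psi\to\theta P$ in $C^4_{\rm loc}$, uniformly in $Z'$. We may assume that $D^2P$ is positive definite on the balls defining $\mathcal Z$. For small $\varepsilon$, the function $\psi$ is then uniformly convex on each ball and has an interior minimum there. Sending $Z'$ to the list of these minima defines a continuous map from $\mathcal Z$ to itself. At a fixed point, which exists by Brouwer's theorem, property (i) holds.

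\emph{Step 4: The central well.}
The function $\Gamma(w)=\nabla K*\omega_w(0)=(w',0)/\mathsf r(w)$ is odd in $w'$. By \eqref{eq:mom},
\[
 \nabla K*(\rho_*-\mu_*)(0)\longrightarrow\sum_{1\le|\alpha|\le4}a_\alpha^0\,\partial^\alpha\Gamma(0).
\]
Only indices with $\alpha_1+\dots+\alpha_6$ odd contribute. The reflection $z'\mapsto-z'$ commutes with $G$ and fixes $j_0$, so $|a_\alpha^0|\le C\theta$ for these indices. Choosing $\theta/b$ small, and then $\varepsilon$ small, gives (ii).

Finally, replace $(\rho_*,\mu_*)$ by $(2\rho_*,\mu_*+\rho_*)$, and divide both measures and $b$ by the mass of the first. Properties (i) and (ii) are preserved.
\end{proof}

\section{Metastability}\label{sec:meta}
In this section and the next, $\kappa=\kappa_\beta$ and $\lambda\le\bar\lambda$. Constants in this section depend only on $d,\beta,\bar\lambda$, and the trap.

Choose $r_0<1/4$ so that $|\nabla K*(\rho_*-\mu_*)|\le b/4$ on $B_{2r_0}$. Put $S_0=\{0\}$ and $U_0=B_{r_0}$. Let $U_1,\dots,U_n\subset\{1/2<|x|<3/2\}$ be small open neighborhoods of $S_1,\dots,S_n$ with disjoint closures. On $U=\bigcup_{i=0}^nU_i$, define the height $H\ge0$ by $H=f_*-f_*|_{S_i}$ on $U_i$. Recall that $f_*=b|x|+K*(\rho_*-\mu_*)$ is $2$-Lipschitz, and is $C^1$ away from the origin. By Proposition~\ref{prop:trap}, there are $h,g_0\in(0,1)$ and $0<\eta\le h/4$ such that
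\[
 \operatorname{dist}(\{H\le4h\},U^c)>\eta,\qquad
 |\nabla H|\ge g_0\ \text{ and }\ |x|\ge h/4\quad\text{on }\{H\ge h/2\}.
\]
A superscript $R$ on a measure denotes its image under $x\mapsto Rx$. Thus $\|\sigma_*^R\|^2=R\|\sigma_*\|^2$ and $K*\sigma_*^R=Rf_*(\cdot/R)$. Put $H_R=RH(\cdot/R)$. We call $RU_i\cap\{H_R\le4hR\}$ the $i$-th \emph{well}. Given a mass $m>0$, the force error on the walls is
\[
 \err(t)=\sup\bigl\{|\nabla f_t(x)-m\nabla H_R(x)|:x\in RU,\ H_R(x)\ge hR/2\bigr\}.
\]

\subsection{Confinement of trajectories}
An exponential supermartingale alone would confine $Y$ only up to time $e^{cR}$. To reach time $e^{cR^2}$, we show that climbing a wall is possible only while the solution dissipates a definite amount of energy. This leaves few time windows in which an escape can occur.

\begin{lemma}\label{lem:conf}
There are $\delta_0,c_0,R_0>0$ with the following property. Let $R\ge R_0$, $e^{-c_0R}\le m\le1$, $T\le e^{c_0R^2}$, and $\cE(0)\le R$. Suppose that
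\begin{gather}
 \int_0^T[\err(t)-\delta_0m]_+\,dt\le\delta_0R,\label{eq:confa}\\
 \err(t)\le\delta_0m,\qquad\operatorname*{osc}_{B_{2R}}\,(f_t-mK*\sigma_*^R)\le\delta_0mR
 \qquad\text{for }R^4\le t\le T.\label{eq:confb}
\end{gather}
Then the process with generator $\cL_t$, started at any point of $\{H_R\le hR\}$, leaves its well by time $T$ with probability at most $e^{-2c_0R}$.
\end{lemma}
\begin{proof}
A jump longer than $\eta R$ occurs by time $T$ with probability at most $CTe^{-c_1R^2}$, for some $c_1>0$. We take $c_0\le c_1/2$ and suppress these jumps for the rest of the proof. A remaining jump from the $i$-th well stays in $RU_i$ and changes $H_R$ by at most $hR/2$.

\emph{Step 1: Escape during one time window.}
Let $V=\exp([H_R-hR]_+)$. At points of a well where $H_R\le hR$, jumps contribute at most $C$ to the drift of $V(Y_t)$, and transport contributes nothing for a.e.\ time. Now let $H_R(x)>hR$. A jump that increases $H_R$ has $\zeta_t(x,x+z)\le\err(t)|z|$, and it multiplies $V$ by at most $e^{2|z|}$. Hence the drift at $x$ is at most
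\[
 V(x)\Bigl(-mg_0^2+2\err(t)+\bar\lambda\,\err(t)\int|z|e^{2|z|}\kappa(z)\,dz\Bigr)\le C[\err(t)-\delta_0m]_+V(x),
\]
provided $C\delta_0\le g_0^2$. For any fixed $s$, the process
\[
 \exp\Bigl(-C\int_s^t[\err-\delta_0m]_+\Bigr)V(Y_t)-C(t-s),\qquad t\ge s,
\]
stopped on leaving the well, is therefore a supermartingale. At exit, $V\ge e^{3hR}$. Suppose that $Y_s$ is in its well and $H_R(Y_s)\le3hR$. By \eqref{eq:confa}, the conditional probability of an exit during $[s,s']\subset[0,T]$ is at most
\begin{equation}\label{eq:window}
 e^{C\delta_0R}\bigl(e^{2hR}+C(s'-s)\bigr)e^{-3hR}\le C(1+s'-s)e^{-hR/2},
\end{equation}
if $\delta_0$ is small.

\emph{Step 2: Climbing requires dissipation.}
Let $t\in[R^4,T]$ be no later than the exit time, and suppose that $H_R(Y_t)>3hR$. Let $s$ be the infimum of the $u\in[R^4,t]$ such that $H_R(Y)>hR$ on $[u,t]$. If $s>R^4$, then $H_R(Y_s)\le3hR/2$.

For $u\in(s,t]$ we have $|\nabla f_u(Y_u)|\ge g_0m/2$, and every jump lowers $f_u(Y_u)$. The bound on the time variation of $f$ in \eqref{eq:facts} gives
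\[
 f_t(Y_t)-f_t(Y_s)\le C\int_s^t\sqrt\cD-\tfrac14g_0^2m^2(t-s).
\]
By \eqref{eq:confb} and Cauchy--Schwarz,
\begin{equation}\label{eq:climb}
 m\bigl(H_R(Y_t)-H_R(Y_s)-\delta_0R\bigr)+\tfrac14g_0^2m^2(t-s)\le C\Bigl((t-s)\int_s^t\cD\Bigr)^{1/2}.
\end{equation}
The first term is at least $-CmR$, and $\int_0^\infty\cD\le R$. Thus $t-s\le CRm^{-4}$. Put $\Theta=2R^4m^{-4}$. If $t>\Theta$, then $s>R^4$, so the first term in \eqref{eq:climb} is at least $hmR$ when $\delta_0\le h/2$. The arithmetic--geometric mean inequality then gives $\int_s^t\cD\ge c_2m^3R$ for some $c_2>0$.

Consequently, up to and including the exit time, $H_R(Y_t)>3hR$ is possible only for $t$ in the deterministic set
\[
 \mathcal B=[0,\Theta]\cup\Bigl\{t>\Theta:\int_{t-\Theta}^t\cD\ge c_2m^3R\Bigr\}.
\]

\emph{Step 3: Summing over the windows.}
Mark the intervals $[j\Theta,(j+1)\Theta]$, $j\ge0$, that meet $\mathcal B$. Since $\int_0^\infty\cD\le R$, at most $Cm^{-3}$ are marked. An exit must occur during a maximal run of consecutive marked intervals. The left endpoint of such a run is either $0$ or lies outside $\mathcal B$. At that time $H_R(Y)\le3hR$, unless the exit has already occurred. Summing \eqref{eq:window} over the runs bounds the exit probability by
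\[
 Cm^{-3}\Theta e^{-hR/2}\le CR^4e^{(7c_0-h/2)R}.
\]
It suffices to take $c_0\le h/20$ and $R_0$ large.
\end{proof}

\subsection{Persistence of the trap}
Let $\tilde\rho,\tilde\mu$ be the convolutions of $\rho_*,\mu_*$ with a smooth probability density supported in $B_\delta$. The small number $\delta>0$ will depend only on $d,\beta,\bar\lambda$, and the trap. We have $\tilde\rho\le2\tilde\mu$, and both densities are supported in $\{1/4<|x|<2\}$. Each of $\rho_*,\mu_*,\tilde\rho,\tilde\mu$ gives mass at most $C\ell$ to any ball of radius $\ell$, with $C$ independent of $\delta$. We consider data of the form
\begin{equation}\label{eq:data}
 \rho_0=\rho^\inn+m\tilde\rho^R+\vartheta,\qquad \mu=\mu^\inn+m\tilde\mu^R+\vartheta,
\end{equation}
where $\rho^\inn,\mu^\inn\ge0$ are supported in $\overline B_{\delta R}$, and $\vartheta\ge0$ has mass at most $\delta m$.

\begin{proposition}[Exponentially long persistence]\label{prop:persist}
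Let $\delta$ be sufficiently small, and then let $R$ be sufficiently large. Assume \eqref{eq:data}, $m\ge e^{-c_0R}$, and $\cE(0)\le R$. Suppose that, at some time $t_1\in[0,R^4]$,
\begin{equation}\label{eq:entry}
 \|\sigma_{t_1}-m\sigma_*^R\|\le\delta^{1/8}m\sqrt R,\qquad \int_0^{t_1}[\err-\delta_0m]_+\le\delta_0R .
\end{equation}
Then $\cE(t)\ge\frac18\|\sigma_*\|^2m^2R$ for all $t\le e^{c_0R^2}$.
\end{proposition}
\begin{proof}
Let $T\in[t_1,e^{c_0R^2}]$ be maximal such that
\begin{equation}\label{eq:boot}
 \|\sigma_t-m\sigma_*^R\|\le\delta^{1/32}m\sqrt R\qquad\text{on }[t_1,T].
\end{equation}
Apply Lemma~\ref{lem:kernel}(iii) to $\sigma_t-m\sigma_*^R$, with $\nu'=\mu+m\rho_*^R$ and $\ell=\delta^{1/32}R$. If $|x|\ge hR/4$, the ball $B_\ell(x)$ misses the support of $\mu^\inn$. Thus $\err(t)\le C\delta^{1/64}m$ on $[t_1,T]$. Together with Lemma~\ref{lem:kernel}(i) and \eqref{eq:entry}, this verifies \eqref{eq:confa}--\eqref{eq:confb}. By Lemma~\ref{lem:conf}, all the mass starts in a well and remains there up to time $T$, except for an amount at most $\delta m+e^{-2c_0R}\le2\delta m$.

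Put $\phi=K*\sigma_*^R-K*\sigma_*^R(0)$. Write $\phi=\phi_0+\phi_1$, where $\phi_0=\chi(\cdot/\delta R)\phi$, and $0\le\chi\le1$ is a smooth cutoff equal to one on $B_1$ and supported in $B_2$. On $B_{2\delta R}$ we have $|D^j\phi(x)|\le C_j|x|^{1-j}$. Summing Lemma~\ref{lem:kernel}(ii) over dyadic annuli gives
\[
 \Bigl|\int\phi_0\,d\sigma_T\Bigr|\le C\sqrt{\delta R}\,\|\sigma_T\|\le C\sqrt\delta\,mR .
\]
The function $\phi_1$ is bounded by $CR$, vanishes on $\overline B_{\delta R}$, and is nonnegative on $RU_0$. On each $RU_i$ with $i\ge1$, it equals $\phi$ and is minimal on $RS_i$. The confinement therefore gives
\[
 \int\phi_1\,d\rho_T\ge m\int\phi\,d\rho_*^R-C\delta mR,\qquad\text{while}\qquad
 \int\phi_1\,d\mu\le m\int\phi\,d\mu_*^R+C\delta mR .
\]
Since $\phi(0)=0$, these estimates show that $\langle\sigma_T,\sigma_*^R\rangle\ge(\|\sigma_*\|^2-C\sqrt\delta)mR$. Energy monotonicity gives $\|\sigma_T\|\le(\|\sigma_*\|+\delta^{1/8})m\sqrt R$. Expanding the square, we obtain
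\[
 \|\sigma_T-m\sigma_*^R\|^2\le C\delta^{1/8}m^2R .
\]
For small $\delta$, this strictly improves \eqref{eq:boot}. By continuity, $T=e^{c_0R^2}$. The conclusion follows from \eqref{eq:boot} and energy monotonicity.
\end{proof}

\subsection{Warm starts}
\begin{proof}[Proof of Theorem~\ref{thm:warm}]
If $\rho_0\le2\mu$, then $\cM_2(\rho_0)\le2\cM_2(\mu)$. The two tail conditions give $\sT(L)^2\le CL^{1-2r}$ and $\sT(L)^2\le Ce^{-cL}$, respectively. The upper bounds follow from Theorem~\ref{thm:upper} with $L=c\sqrt{\log t}$.

For the lower bounds, let $R_k=(2/\delta)^k$. Take $m_k=R_k^{-r}$ in case (i) and $m_k=e^{-c_0R_k}$ in case (ii). For a large $k_0$, set
\[
 \mu=\mu_0+\sum_{k\ge k_0}m_k\tilde\mu^{R_k},
\]
where $0\le\mu_0\in C_c^\infty(B_1)$ carries the remaining mass. This density is smooth and bounded, and it has the required tails.

Fix $k\ge k_0$, and write $m=m_k$ and $R=R_k$. Let $\vartheta$ be the sum of the terms with index greater than $k$, and put $\mu^\inn=\mu-m\tilde\mu^R-\vartheta$. Then $|\vartheta|\le\delta m$, and $\mu^\inn$ is supported in $\overline B_{\delta R}$. Define $\rho_0$ by \eqref{eq:data}, with $\rho^\inn=(1-bm/|\mu^\inn|)\mu^\inn$. It is a probability density bounded by $2\mu$, and
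\[
 \sigma_0=m\bigl(\tilde\rho^R-\tilde\mu^R-b\mu^\inn/|\mu^\inn|\bigr).
\]
Lemma~\ref{lem:kernel}(i) gives $\|\sigma_0-m\sigma_*^R\|\le3\sqrt\delta\,m\sqrt R$. Proposition~\ref{prop:persist} applies with $t_1=0$, so $\overline\cE_\mu(t)\ge cm_k^2R_k$ for $t\le e^{c_0R_k^2}$. For large $t$, the smallest $k$ satisfying this last condition has $R_k\le C\sqrt{\log t}$. Both lower bounds follow.
\end{proof}

\section{A single slow trajectory}\label{sec:single}
In the preceding proof, the bulk of the source started almost at equilibrium. To fill infinitely many traps at once, we must allow the bulk to start with much more energy than the next trap holds.

\subsection{Relaxation of the bulk}
\begin{proposition}[Adding a trap to compactly supported data]\label{prop:add}
Let $\delta$ be sufficiently small, depending only on $d,\beta,\bar\lambda$, and the trap. Let $\bar\rho,\bar\mu$ be bounded probability densities supported in $B_L$, with $L\ge1$, and let $\gamma,\lambda_0>0$. Set $m=\gamma R^{-2}$ and
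\begin{equation}\label{eq:add}
 \rho_0=(1-m)\bar\rho+m\tilde\rho^R,\qquad \mu=(1-m+bm)\bar\mu+m\tilde\mu^R .
\end{equation}
Then, for all sufficiently large $R$ and all Lipschitz rates with $\lambda_0\le\lambda\le\bar\lambda$,
\[
 \cE(e^{c_0R^2})\ge\tfrac18\|\sigma_*\|^2\gamma^2R^{-3}.
\]
\end{proposition}
\begin{proof}
The data have the form \eqref{eq:data}, and $\cE(0)$ is bounded independently of $R$. It suffices to verify \eqref{eq:entry}. In this proof, $C_*$ depends only on $d,\beta,\bar\lambda$, and the trap. The constant $C$ may depend on all the fixed parameters, but not on $R$.

Let $\nu_t$ and $\pi_t$ be the laws of $Y_t$ restricted to the events $\{|Y_0|\le L\}$ and $\{|Y_0|>L\}$. Thus $\rho_t=\nu_t+\pi_t$ and $|\pi_t|=m$. Split $\sigma_t$ into the zero-mass measures
\[
 \sigma_t^\inn=\nu_t-(1-m)\bar\mu,\qquad \sigma_t^\out=\pi_t-m\tilde\mu^R-bm\bar\mu ,
\]
with potentials $f_t^\inn$ and $f_t^\out$. Put $u(t)=\sup_{|x|\ge hR/4}|\nabla f_t^\inn(x)|$ and $T_1=R^3\log R$. Let $T\le T_1$ be maximal such that, for all $t\le T$,
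\begin{equation}\label{eq:boot2}
 \|\sigma_t^\out-m\sigma_*^R\|\le\delta^{1/6}m\sqrt R,\qquad \int_0^tu^2\le\delta mR .
\end{equation}
Both left-hand sides are continuous in $t$. At $t=0$, the first is at most $3\sqrt\delta\,m\sqrt R$. Steps 1--5 concern times $t\le T$ and show that $T=T_1$.

\emph{Step 1: Confinement.}
The measure $\tau_t=\pi_t-m\tilde\mu^R-m(\rho_*^R-\mu_*^R)$ differs from $\sigma_t^\out-m\sigma_*^R$ by $bm(\bar\mu-\delta_0)$. Hence $\|\tau_t\|\le2\delta^{1/6}m\sqrt R$. Lemma~\ref{lem:kernel}(iii), with $\nu'=m(\tilde\mu^R+\rho_*^R)$ and $\ell=\delta^{1/6}R$, gives
\begin{equation}\label{eq:fout}
 f_t^\out=mK*(\rho_*^R-\mu_*^R)-bmK*\bar\mu+K*\tau_t,\qquad \|\nabla K*\tau_t\|_\infty\le C_*\delta^{1/12}m .
\end{equation}
With \eqref{eq:unit}, this yields $\err\le u+\delta_0m/2$ for small $\delta$ and large $R$. Thus $[\err-\delta_0m]_+\le u^2/(2\delta_0m)$, and \eqref{eq:confa} holds if $\delta\le2\delta_0^2$. Condition \eqref{eq:confb} is empty because $T<R^4$.

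Let $\mathcal X$ be the event that $Y$ leaves its well by time $T$. Lemma~\ref{lem:conf} gives $\mathbb P(\mathcal X)\le e^{-2c_0R}$. The bounds on the speed and the jumps of $Y$ give $\mathbb E|Y_t|^6\le C(R+t)^6$. Therefore
\begin{equation}\label{eq:leak}
 \mathbb E\bigl[(1+|Y_t|)^3\mathbf 1_{\mathcal X}\bigr]\le Ce^{-c_0R/2}.
\end{equation}

\emph{Step 2: Decay of the bulk energy.}
Apply Lemma~\ref{lem:static} with $\nu=\nu_t$ and $g=f_t^\out$. If $\tau$ has zero mass and is supported in $\overline B_{AL}$, then $\|K*\tau\|_\infty\le C\|\tau\|$. For $|x|\ge4AL$, this follows by applying Lemma~\ref{lem:kernel}(ii) to a cutoff of $y\mapsto|x|-|x-y|$. For the other $x$, it then follows from Lemma~\ref{lem:kernel}(i). Since $\sigma_t^\out$ has total variation at most $2m$, we have $|\nabla g|\le2m$ and may take $N=Cm$.

Set $M=1+\sup_{t\le T}\cM_2(\nu_t)<\infty$. The density $\bar\mu$ is bounded, $\lambda\ge\lambda_0$, and $\kappa$ is bounded below on $B_{(A+1)L}$. By Cauchy--Schwarz, the lemma gives
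\begin{equation}\label{eq:inner}
 \|\sigma_t^\inn\|^2\le C\Bigl(\sqrt{M\cD(t)}+m\int_{|x|>4L}|x|\,d\nu_t+m^2\Bigr).
\end{equation}
By Lemma~\ref{lem:kernel}(iv) and \eqref{eq:leak}, the integral is at most $C\sqrt R\,\|\sigma_t^\inn\|+Ce^{-c_0R/2}$. Young's inequality and $\|\sigma_t^\out\|^2\le CR^{-3}$ now give $\cE\le C\sqrt{M\cD}+CR^{-3}$. As long as $\cE\ge2CR^{-3}$, this means $\cE'\le-c\cE^2/M$. Hence
\begin{equation}\label{eq:decay}
 \cE(t)\le\frac{CM}{1+t}+CR^{-3},\qquad
 \mathsf a(t):=\|\sigma_t\|+\|\sigma_t^\inn\|\le C\sqrt M(1+t)^{-0.49}.
\end{equation}
The second estimate uses $t\le T_1$.

\emph{Step 3: A one-sided bound on the outward force.}
Let $100L\le|x|\le r_0R$, $\hat x=x/|x|$, and $|z|\le|x|/4$. We claim that
\begin{equation}\label{eq:onesided}
 -\hat x\cdot\nabla f_t(x+z)\le C\mathsf a(t)\frac{1+|z|}{|x|}.
\end{equation}
In \eqref{eq:fout}, the derivative of $-bmK*\bar\mu$ at $x+z$ in the direction $\hat x$ is at least $bm/2$. The other two terms each have gradient at most $bm/4$ there, if $\delta$ is small. So $\hat x\cdot\nabla f_t^\out(x+z)\ge0$. For the inner field, put
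\[
 w(y)=1-\hat x\cdot\frac{x+z-y}{|x+z-y|}\ge0 .
\]
The measure $\sigma_t^\inn$ has zero mass and is nonnegative outside $B_L$. Thus
\[
 -\hat x\cdot\nabla f_t^\inn(x+z)=-\int w\,d\sigma_t^\inn\le-\int\chi(y/L)w(y)\,d\sigma_t^\inn(y).
\]
On $B_{2L}$, the function $w$ and its derivatives of order at most $d$ are bounded by $C(1+|z|)/|x|$. Lemma~\ref{lem:kernel}(ii) proves \eqref{eq:onesided}.

The outward drift due to jumps obeys a similar bound. Pair each $z$ with $\hat x\cdot z>0$ with its reflection $z^*=z-2(\hat x\cdot z)\hat x$. For $|z|\le|x|/4$, \eqref{eq:onesided} gives
\[
 \zeta_t(x,x+z)-\zeta_t(x,x+z^*)\le[f_t(x+z^*)-f_t(x+z)]_+\le C\mathsf a(t)\frac{|z|(1+|z|)}{|x|}.
\]
For $|z|>|x|/4$, use $x\cdot z\le4|z|^2$ and the bound $\zeta_t(x,x+z)\le\sqrt{2|z|}\,\mathsf a(t)$ from Lemma~\ref{lem:kernel}(i). Since $\kappa(z^*)=\kappa(z)$, we obtain
\begin{equation}\label{eq:jumpdrift}
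 \int(x\cdot z)\,\zeta_t(x,x+z)\kappa(z)\,dz\le C\mathsf a(t).
\end{equation}

\emph{Step 4: Moments and the far field of the bulk.}
Let $\varphi(x)=[|x|^2-(100L)^2]_+^2$. Its gradient is $4[|x|^2-(100L)^2]_+x$, and its first-order Taylor remainder is at most $C(1+|x|^2+|z|^2)|z|^2$. By \eqref{eq:onesided}, \eqref{eq:jumpdrift}, and the bound on $\zeta_t$ just used,
\[
 \cL_t\varphi\le C\mathsf a(t)(1+|x|^2)\qquad\text{on }B_{r_0R}.
\]
Everywhere, $\cL_t\varphi\le C(1+|x|)^3$. Dynkin's formula, \eqref{eq:leak}, and \eqref{eq:decay} give
\[
 \cM_4(\nu_t)\le C+CM\int_0^t\mathsf a\le CM^{3/2}(1+t)^{0.51}.
\]
Choose $\ell=4L(M(1+t))^{2/7}$. Lemma~\ref{lem:kernel}(iv) yields
\[
 \cM_2(\nu_t)\le C+C\ell^{3/2}\mathsf a(t)+\ell^{-2}\cM_4(\nu_t)\le CM^{13/14},
\]
because $3/7<0.49$ and $0.51<4/7$. Taking the supremum over $t\le T$ shows that $M\le C$. In particular, $\ell=o(R)$ and
\[
 \ell^{1/2}\mathsf a(t)+\ell^{-3}\cM_4(\nu_t)\le C(1+t)^{1/7-0.49}\le C(1+t)^{-0.34}.
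\]
Parts (iv) and (v) of Lemma~\ref{lem:kernel}, the latter with $B=\R^d$, now give
\begin{equation}\label{eq:far}
 \int_{|x|>4L}|x|\,d\nu_t+Ru(t)\le C(1+t)^{-0.34}.
\end{equation}
Consequently, $\int_0^Tu^2\le CR^{-2}T_1^{0.32}=o(R^{-1})=o(mR)$. This strictly improves the second bound in \eqref{eq:boot2}.

\emph{Step 5: The energy of the trap.}
The curve $\pi_t$ solves the linear equation with generator $\cL_t$, and $\nabla f_t^\out$ is bounded and jointly continuous. Differentiating the identity
\[
 \|\sigma_t^\out\|^2-\|\sigma_s^\out\|^2=\int(f_t^\out+f_s^\out)\,d(\pi_t-\pi_s)
\]
gives $\frac d{dt}\|\sigma_t^\out\|^2=2\int\cL_tf_t^\out\,d\pi_t$. We have $-v\cdot(v+v')\le|v'|^2/4$ for vectors and $-v[v+v']_+\le v'^2/4$ for scalars. Since $f_t=f_t^\out+f_t^\inn$, these imply
\[
 4\cL_tf_t^\out(x)\le|\nabla f_t^\inn(x)|^2+\bar\lambda\int|f_t^\inn(x+z)-f_t^\inn(x)|^2\kappa(z)\,dz .
\]
The right-hand side is bounded everywhere. For $|x|\ge R/2$, it is at most $Cu(t)^2+Ce^{-cR^2}$. By Steps 1 and 4,
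\[
 \|\sigma_t^\out\|^2\le\|\sigma_0^\out\|^2+o(m^2R)\le(\|\sigma_*\|^2+C_*\sqrt\delta)m^2R .
\]
On the other hand, all but $e^{-2c_0R}$ of the mass of $\pi_t$ remains in its initial well. On the $i$-th well, $K*\sigma_*^R$ is minimal on $RS_i$. This potential is $2$-Lipschitz and bounded by $C_*R$, so
\[
 \langle\sigma_t^\out,\sigma_*^R\rangle\ge(\|\sigma_*\|^2-C_*\delta)mR
\]
for large $R$. Expanding the square gives $\|\sigma_t^\out-m\sigma_*^R\|\le C_*\delta^{1/4}m\sqrt R$. For small $\delta$, this strictly improves the first bound in \eqref{eq:boot2}. Hence $T=T_1$.

\emph{Step 6: The entry time.}
By \eqref{eq:decay} and $M\le C$, we have $\int_{R^3}^{T_1}\cD\le\cE(R^3)\le CR^{-3}$. Some $t_1\in[R^3,T_1]$ therefore satisfies $\cD(t_1)\le CR^{-6}/\log R$. At this time, \eqref{eq:inner} and \eqref{eq:far} give
\[
 \|\sigma_{t_1}^\inn\|^2\le C\bigl(R^{-3}(\log R)^{-1/2}+R^{-3.02}+R^{-4}\bigr)=o(m^2R).
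\]
Together with \eqref{eq:boot2} and Step 1, this proves \eqref{eq:entry}.
\end{proof}

\subsection{Infinitely many traps}
\begin{proof}[Proof of Theorem~\ref{thm:single}]
Start with distinct smooth compactly supported probability densities $\rho_0^0,\mu^0$. Define $(\rho_0^k,\mu^k)$ recursively by \eqref{eq:add}, with
\[
 (\bar\rho,\bar\mu)=(\rho_0^{k-1},\mu^{k-1}),\qquad\gamma=2^{-k},\qquad R=R_k\ge k .
\]
Let $\lambda^k$ be the fixed rate, or the capped rate of the $k$-th pair. Let $\cE^k$ be the energy of the corresponding solution, and take $\bar\lambda=\|\lambda^0\|_\infty+1$.

As $R_k\to\infty$, the changes in the two densities at stage $k$ tend to zero in $W_1$, $L^1$, and $L^\infty$, and $\lambda^k-\lambda^{k-1}$ tends to zero uniformly. Let $\Delta_k$ be the sum of all these distances. We require $\Delta_k\le2^{-k-2}\min\{1,W_1(\rho_0^0,\mu^0)\}$. Then $\lambda^k\le\bar\lambda$, and Proposition~\ref{prop:add} applies for large $R_k$ with $\lambda_0=\frac12\inf\lambda^{k-1}$. Put $t_k=e^{c_0R_k^2}$. Since $\epsilon(t)\to0$, a large $R_k$ gives
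\[
 \cE^k(t_k)\ge c\,4^{-k}(\log t_k)^{-3/2}\ge2\epsilon(t_k)(\log t_k)^{-3/2}.
\]
The energy is continuous in $W_1$. By Lemma~\ref{lem:stab}, there is $\eta_k>0$ such that any further change of total size at most $\eta_k$ lowers the energy at time $t_k$ by at most a factor of two. At every later stage $j>k$, we require in addition that $\Delta_j\le2^{-j}\eta_k$.

The data converge to distinct bounded probability densities $\rho_0,\mu$. In the capped case, $\lambda^k$ converges to the capped rate of this pair. The limits are smooth, because they are locally finite sums of smooth functions. Their second moments are finite, because stage $k$ adds at most $4\cdot2^{-k}$ to each. By the choice of $\eta_k$, we have $\cE(t_k)\ge\epsilon(t_k)(\log t_k)^{-3/2}$ for every $k$.

Finally, take $\epsilon(t)=1/\log(2+t)$. If \eqref{eq:loj} held a.e.\ on some interval $[T_0,\infty)$, then $\cE'=-\cD$ would give at least algebraic decay. This contradicts the lower bound.
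\end{proof}

\section{Conclusions and further questions}\label{sec:conc}
For the energy distance with Gaussian proposals and $d\ge15$, the convergence theorem of \cite{DLRR} can be strengthened to $\cE(t)=o((\log t)^{-3/2})$ under Assumption~\ref{ass}, and no further. A \L ojasiewicz inequality along all trajectories would need additional hypotheses on the data or a different proposal. Corollary~\ref{cor:upper} shows that polynomial proposal tails already restore an algebraic rate. We have not optimized its exponent.

The restriction $d\ge15$ enters only through Proposition~\ref{prop:trap}, and we do not claim that it is necessary. The optimal rate in lower dimensions and for the kernels $-|z|^q$ with $q\ne1$ is not determined here. The lower bounds of Theorem~\ref{thm:warm} use a source that depends on $t$. It would be interesting to know whether a single trajectory attains them along a sequence of times.

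\appendix
\section{Auxiliary results}\label{app}

\subsection{Kernel estimates}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Part (i) follows from $\|\delta_x-\delta_y\|^2=2|x-y|$, by the Cauchy--Schwarz and Minkowski inequalities.

For (ii), recall that $\|\sigma\|^2=c_d\int|\widehat\sigma(\xi)|^2|\xi|^{-d-1}\,d\xi$ \cite[Lemma~2.1]{RSW}. Hence $|\int\varphi\,d\sigma|\le C\|\varphi\|_{\dot H^{(d+1)/2}}\|\sigma\|$, and the Sobolev norm is at most $C\ell^{-1/2}$ by scaling.

For (iii), let $0\le\psi\le1$ be a smooth cutoff equal to one on $B_{\ell/2}(x)$ and supported in $B_\ell(x)$. Decompose $(1-\psi)\nabla K(x-\cdot)$ over dyadic annuli and sum (ii). This part contributes at most $C\ell^{-1/2}\|\sigma\|$. The rest is at most
\[
 \int\psi\,d(\nu+\nu')\le\int\psi\,d\sigma+2\nu'(B_\ell(x)),
\]
and (ii) applies again.

For (iv), write $|x|$ as a multiple of the average of $|x\cdot v|$ over unit vectors $v$, and apply the one-dimensional formula for the energy distance. This gives the familiar sliced identity
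\[
 \|\sigma\|^2=c_d'\int_{\mathbb S^{d-1}}\int_\R\sigma(x\cdot v>u)^2\,du\,dv .
\]
For $u\ge L$ we have $\sigma(x\cdot v>u)=\nu(x\cdot v>u)$, whose average over $v$ is at least $c\,\nu(|x|>2u)$. Jensen's inequality proves the first estimate. The second follows by monotonicity on $[\ell/2,\ell]$, and the third by summing the second over dyadic annuli.

For (v), insert a cutoff equal to one on $\overline B_\ell$ and supported in $B_{3\ell/2}$. On that ball, the $j$-th derivatives of $y\mapsto|x|(\nabla K(x-y)-\nabla K(x))$ are at most $C_j\ell^{1-j}$. Apply (ii) to the localized part and \eqref{eq:unit} to the rest.
\end{proof}

\subsection{Dependence on the data}
The following is the coupling argument of \cite[Proposition~2.7]{DLRR}, with the target and the rate also allowed to vary.

\begin{lemma}\label{lem:stab}
Let $d\ge2$. Let $\rho,\rho'$ be solutions with the same proposal and with data $(\rho_0,\mu,\lambda)$ and $(\rho_0',\mu',\lambda')$, where $\rho_0,\mu$ are bounded. Then, for $t\le T$,
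\[
 W_1(\rho_t,\rho_t')\le C_T\bigl(W_1(\rho_0,\rho_0')+\|\mu-\mu'\|_{L^1}+\|\lambda-\lambda'\|_\infty\bigr),
\]
where $C_T$ does not depend on the primed data.
\end{lemma}
\begin{proof}
Couple $Y_0,Y_0'$ optimally, and drive the two processes with the same proposals and acceptance marks. Put $\Delta(t)=\mathbb E|Y_t-Y_t'|$. The density $\rho_t$ is bounded on $[0,T]$, so
\[
 \sup_x\int|x-y|^{-1}\,d(\rho_t+\mu)(y)\le C_T .
\]
Let $(Z,Z')$ be an independent copy of $(Y_t,Y_t')$. By \eqref{eq:unit}, for each $w\in\R^d$,
\[
 |\nabla K(Y_t+w-Z)-\nabla K(Y_t'+w-Z')|\le2\,\frac{|Y_t-Y_t'|+|Z-Z'|}{|Y_t+w-Z|}.
\]
The field $\nabla K*\mu$ is Lipschitz, and $|\nabla K*(\mu-\mu')|\le\|\mu-\mu'\|_{L^1}$. Taking expectations gives
\[
 \mathbb E|\nabla f_t(Y_t+w)-\nabla f_t'(Y_t'+w)|\le C_T\Delta(t)+\|\mu-\mu'\|_{L^1}.
\]
The case $w=0$ controls the difference of the drifts. Integrating along the segment from $0$ to $z$ controls the difference of the acceptance factors. Set $Q=\Delta+\|\mu-\mu'\|_{L^1}+\|\lambda-\lambda'\|_\infty$. The expected rate at which exactly one process accepts the displacement $z$ is then at most $C_TQ|z|\kappa(z)$. Such a jump changes the separation by at most $|z|$, and a common jump does not change it. Thus $\Delta(t)\le\Delta(0)+C_T\int_0^tQ$, and Gronwall's inequality completes the proof.
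\end{proof}

\begin{thebibliography}{MKGL26}
\bibitem[BCLR13]{BCLR} D.~Balagu\'e, J.~A. Carrillo, T.~Laurent, and G.~Raoul, \emph{Dimensionality of local minimizers of the interaction energy}, Arch. Ration. Mech. Anal. \textbf{209} (2013), 1055--1088.
\bibitem[BV23]{BV} S.~Boufad\`ene and F.-X. Vialard, \emph{On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy}, arXiv:2312.00800.
\bibitem[CS21]{CS} J.~A. Carrillo and R.~Shu, \emph{From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials}, arXiv:2107.05079.
\bibitem[CCCF26]{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real, \emph{Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies}, arXiv:2603.01977.
\bibitem[DLRR26]{DLRR} A.~Desai, J.~Liu, S.~Roplekar, and M.~Rosenzweig, \emph{A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels}, arXiv:2610.29007.
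\bibitem[DF02]{DF} T.~A. Driscoll and B.~Fornberg, \emph{Interpolation in the limit of increasingly flat radial basis functions}, Comput. Math. Appl. \textbf{43} (2002), 413--422.
\bibitem[FW12]{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem[KS66]{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem[LR26]{LR} Z.~Lin and P.~Rigollet, \emph{Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies}, arXiv:2609.27008.
\bibitem[MKGL26]{MKGL} D.~McBride, P.~Khandagale, C.~Garcia-Cardona, and Y.~T. Lin, \emph{Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling}, arXiv:2610.02081.
\bibitem[MT96]{MT} K.~L. Mengersen and R.~L. Tweedie, \emph{Rates of convergence of the Hastings and Metropolis algorithms}, Ann. Statist. \textbf{24} (1996), 101--121.
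\bibitem[RSW26]{RSW} M.~Rosenzweig, D.~Slep\v cev, and L.~Wang, \emph{Wasserstein gradient flows of maximum mean discrepancy with energy kernels}, arXiv:2608.01182.
\bibitem[Smo26]{SW} \emph{Smooth and stable spurious critical points of the sliced-Wasserstein loss}, preprint, arXiv:2612.44910.
\end{thebibliography}
\end{document}
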